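# Projections and tails: A short proof of global linear convergence for tuning-free sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The square-root LASSO estimates a sparse vector without knowledge of the noise level, at the price of an objective with two non-smooth terms. Mayrink Verdun, Melnyk, Krahmer and Jung showed that, under the robust null space property, an iteratively reweighted least squares (IRLS) algorithm for this objective converges linearly from any starting point until it reaches the accuracy of the estimator. We give a short, self-contained proof of their theorem. It views each IRLS step as an orthogonal projection, and it compares the current iterate with the minimizer through their tails outside one common index set. It needs no gradient, line search or auxiliary recovery theorem. The algorithm and the hypotheses are unchanged, and the constant in the rate improves from 1250 to 523.

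**Keywords:** Sparse Regression, Square-root LASSO, Iteratively Reweighted Least Squares, Linear Convergence, Null Space Property

## 1. Introduction

Sparse regression asks for an approximately sparse vector $\beta_*\in\mathbb R^p$, given a design matrix $X\in\mathbb R^{n\times p}$ and observations

$$y=X\beta_*+e. \tag{1}$$

Typically $n$ is much smaller than $p$, and the size of the noise $e$ is unknown. This is an obstacle for the LASSO (Tibshirani, 1996), whose regularization parameter has to scale with the noise. The square-root LASSO of Belloni et al. (2011) avoids it by minimizing

$$f_0(\beta)=\|X\beta-y\|_2+\lambda\|\beta\|_1, \tag{2}$$

where $\lambda>0$ can be chosen without reference to the noise level.

Mayrink Verdun et al. (2024), cited below as MMKJ, proposed an IRLS algorithm for (2) with an adaptive smoothing rule. Their main theorem is a global linear rate for this algorithm. The proof constructs a quadratic majorant in lifted coordinates, performs a line search on it, and estimates the linear and quadratic terms separately. It invokes the null space property in four different computations, two of which go through a lemma of Foucart and Rauhut (2013).

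**Our contribution:** We derive the theorem from **one orthogonality relation and one application of the null space property to a pair of vectors**. The complete argument is in Appendices A and B and relies on no result from the literature. It proves both Theorem 9 of MMKJ and its general form, their Theorem 27. Informally, the result is the following.

**Theorem 1** *Suppose that $X$ satisfies the robust null space property of order $s$ with small enough constants, and let $\lambda\le1/7$. For any starting point and at every iteration $k$ of IRLS, at least one of the following holds.*

1. *The next step multiplies the gap between the smoothed objective and $\min f_0$ by at most $1-\frac1{523(p+1)}$.*
2. *The iterate already satisfies $\|\beta^k-\beta_*\|_1\le 17.5\,\big(\sigma_s(\beta_*)_{\ell_1}+\lambda^{-1}\|e\|_2\big)$.*

Here $\sigma_s(\beta)_{\ell_1}=\min_{|S|\le s}\|\beta_{S^c}\|_1$, where $S$ ranges over subsets of $[p]=\{1,\dots,p\}$.

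## 2. Viewing IRLS for the square-root LASSO as a projection method

We first recall the algorithm of MMKJ. For $\gamma\ge0$, let $j_\gamma(t)=|t|$ if $|t|\ge\gamma$, and $j_\gamma(t)=\frac12(t^2/\gamma+\gamma)$ otherwise. The smoothed objective is

$$f_\varepsilon(\beta)=j_\xi(\|X\beta-y\|_2)+\lambda\sum_{i=1}^p j_\delta(\beta_i),\qquad \varepsilon=(\xi,\delta). \tag{3}$$

**Algorithm 1** (IRLS with adaptive smoothing). Choose any $\beta^0\in\mathbb R^p$ and put $\delta_{-1}=+\infty$. For $k=0,1,2,\dots$, set

$$\delta_k=\min\Big\{\delta_{k-1},\ \frac{\|X\beta^k-y\|_2+\lambda\sigma_s(\beta^k)_{\ell_1}}{\lambda(p+1)}\Big\},\qquad \xi_k=\lambda\delta_k,\qquad \varepsilon_k=(\xi_k,\delta_k). \tag{4}$$

Stop if $\delta_k=0$. (We will see that $\beta^k$ then minimizes $f_0$.) Otherwise, set

$$\beta^{k+1}=\operatorname*{arg\,min}_{z\in\mathbb R^p}\ \frac{\|Xz-y\|_2^2}{\max\{\|X\beta^k-y\|_2,\xi_k\}}+\lambda\sum_{i=1}^p\frac{z_i^2}{\max\{|\beta_i^k|,\delta_k\}}. \tag{5}$$

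To analyze the algorithm, we treat the residual as one more coordinate. Consider the affine map with $p+1$ blocks

$$u(\beta)=\big(u_0(\beta),\dots,u_p(\beta)\big)=(X\beta-y,\ \lambda\beta_1,\dots,\lambda\beta_p),$$

and write $|\cdot|$ for the Euclidean norm of a block. Since $\lambda j_\delta(t)=j_{\lambda\delta}(\lambda t)$,

$$f_0(\beta)=\sum_{i=0}^p|u_i(\beta)|,\qquad F_k:=f_{\varepsilon_k}(\beta^k)=\sum_{i=0}^p j_{\xi_k}\big(|u_i(\beta^k)|\big). \tag{6}$$

The objective in (5) equals $\sum_{i=0}^p|u_i(z)|^2/w_i$ with $w_i=\max\{|u_i(\beta^k)|,\xi_k\}$. Thus $u(\beta^{k+1})$ is the projection of the origin onto the affine space $u(\mathbb R^p)$ in a weighted Euclidean norm.

We measure distances, and the *tail* of a vector outside a set $S\subset[p]$, by

$$d(z,b)=\|X(z-b)\|_2+\lambda\|z-b\|_1,\qquad T_S(z)=\|Xz-y\|_2+\lambda\|z_{S^c}\|_1. \tag{7}$$

In these terms, rule (4) says that the total amount of smoothing is the smallest tail seen so far:

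$$\eta_k:=(p+1)\xi_k=\lambda(p+1)\delta_k=\min\{T_S(\beta^m): m\le k,\ |S|\le s\}. \tag{8}$$

All we need to know about $j_\xi$ is the following standard fact, checked in Appendix A.

**Lemma 2** *Let $t,\xi\ge0$ and $w>0$. If $w\ge\xi$, then $j_\xi(t)\le\frac12(t^2/w+w)$. If $w=\max\{t,\xi\}$, then equality holds, and*

$$t^2/w\ \le\ t\ \le\ j_\xi(t)\ \le\ t^2/w+\xi/2. \tag{9}$$

Summing (9) over the blocks gives

$$f_0(\beta^k)\le F_k\le f_0(\beta^k)+\eta_k/2, \tag{10}$$

which also holds trivially when $\eta_k=0$.

## 3. Related works

**Global rates for IRLS.** Kümmerle et al. (2021) proved a global linear rate for basis pursuit by evaluating the quadratic majorant along the segment from the iterate to the ground truth. Peng et al. (2022) refined this strategy for robust regression, and MMKJ extended it to (2). Kümmerle et al. (2026) obtain global rates for nuclear norm minimization from majorization and bounds on the weighted quadratic forms. Among these works only MMKJ treats (2), and we know of no simpler earlier proof of their theorem.

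**Orthogonality in IRLS.** The variational formula in Lemma 2 is known as the $\eta$-trick or half-quadratic representation (Bach et al., 2012; Beck, 2015). Weighted orthogonality is central to Daubechies et al. (2010). Aravkin et al. (2019, Lemma III.3 and (III.7)) combine it with the Pythagorean identity and the Cauchy–Schwarz inequality to prove convergence for basis pursuit, without a global rate. Our Lemma 3 is a quantitative version of their computation.

**The null space property.** Lemma 6 is a form of the usual cone argument of compressed sensing (Foucart and Rauhut, 2013, Chapter 4); see Petersen and Jung (2021) for the square-root LASSO. The property has also been used as a sharpness condition for restarted first-order methods (Roulet et al., 2015; Colbrook, 2021; Adcock et al., 2023).

**What we take from MMKJ.** They also go back to the iterate at which the minimum in (8) is attained, and they derive two special cases of our tail inequality (17). We keep this idea, as well as their final estimate producing the factor $1/12$. The difference is that they pass from the earlier index set back to $\sigma_s(\beta^k)_{\ell_1}$, and then need separate error bounds to control distances. We keep the earlier index set and use it for the minimizer too. Both distances in the theorem are then bounded by a sum of two tails.

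## 4. Global descent for arbitrary design matrices

The next lemma says that a step must make progress whenever a much better point lies nearby. It makes no assumption on $X$ and is proved in Appendix A.

**Lemma 3** *If $\delta_k>0$, then $F_{k+1}\le F_k$, and every $z\in\mathbb R^p$ satisfies*

$$F_k-\frac{\eta_k}2-f_0(z)\ \le\ d(\beta^k,z)\,\sqrt{\frac{2(p+1)(F_k-F_{k+1})}{\eta_k}}. \tag{11}$$

To obtain a linear rate, it remains to show that a minimizer of $f_0$ lies within distance $O(\eta_k)$ of $\beta^k$. This is where the design matrix enters.

## 5. Global convergence under the null space property

**Definition 4** (Foucart and Rauhut, 2013, Definition 4.17) *The matrix $X$ has the robust null space property (NSP) of order $s$, with constants $0<\rho<1$ and $\tau>0$, if*

$$\|v_S\|_1\le\rho\|v_{S^c}\|_1+\tau\|Xv\|_2\qquad\text{for all } v\in\mathbb R^p \text{ and } |S|\le s. \tag{12}$$

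Fix a minimizer $\hat\beta$ of $f_0$ and define the gap

$$G_k=f_{\varepsilon_k}(\beta^k)-f_0(\hat\beta)=F_k-f_0(\hat\beta).$$

It is nonnegative by (10). The main theorem is proved in Appendix B.

**Theorem 5** *Let $y=X\beta_*+e$, where $X$ has the NSP of order $s$ with $\rho\le\frac16$ and $\tau\le\frac76$, and let $0<\lambda\le\frac17$. Every iterate of Algorithm 1 has the following two properties.*

1. *If $G_k>\frac34\lambda(p+1)\delta_k$, then*
$$G_{k+1}\le\Big[1-\frac1{523(p+1)}\Big]G_k.$$
2. *If $G_k\le\frac34\lambda(p+1)\delta_k$, then*
$$\|\beta^k-\beta_*\|_1\le17.5\,\big(\sigma_s(\beta_*)_{\ell_1}+\lambda^{-1}\|e\|_2\big).$$

This is Theorem 9 of MMKJ, with 523 and 17.5 in place of 1250 and 18. Their printed statement gives the range of the first assertion as $k\le\hat k$, for an index $\hat k$ defined through the gap condition. Their proof concerns the indices at which that condition holds, and we state the theorem accordingly. The condition cannot be dropped (Remark 9).

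The table shows what replaces each part of the original argument.

| In MMKJ | Here |
|---|---|
| Lifted variables, gradient, weight matrix and four-case majorization (their Lemmas 2 and 3) | The scalar Lemma 2 |
| Line search (their Lemma 11) and estimate of the linear term | Orthogonality, in (14) and (15) |
| Error bounds (their Lemmas 23 and 24 and Corollary 25) and three further NSP computations | Lemma 6 |
| Case distinction on whether $\delta_k$ was just updated | Not needed |

## 6. Conclusion

The global linear rate of IRLS for the square-root LASSO has a short explanation. The smoothing level is the tail of an earlier iterate. The null space property passes this tail bound on to the current iterate and to the minimizer, so the two are close. A projection step then has to decrease the objective. The same two inequalities on tails, applied to the ground truth, give the error bound.

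The order $1/p$ of the guaranteed progress per step cannot be improved (Remark 10). Our argument does not decide whether a better rate holds on average over many steps.

## Appendix A. Proofs for Sections 2 and 4

**Proof of Lemma 2.** The function $w\mapsto\frac12(t^2/w+w)$ decreases for $w\le t$ and increases for $w\ge t$. Its infimum over positive $w\ge\xi$ is therefore $j_\xi(t)$, attained at $w=\max\{t,\xi\}$ whenever this number is positive. If $t\ge\xi$, the first three terms of (9) are equal. If $t<\xi$, then (9) reads $t^2/\xi\le t\le t^2/(2\xi)+\xi/2\le t^2/\xi+\xi/2$, which is true. □

**Proof of Lemma 3.** Put $a=u(\beta^k)$, $a^+=u(\beta^{k+1})$ and $v=u(z)$. With $w_i=\max\{|a_i|,\xi_k\}$, define the inner product $\langle g,h\rangle_w=\sum_{i=0}^p\langle g_i,h_i\rangle/w_i$. By (5), $a^+$ is the point of least norm $\|\cdot\|_w$ in the affine space $u(\mathbb R^p)$. It is thus orthogonal to the difference of any two points of that space:

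$$\langle a^+,a-a^+\rangle_w=\langle a^+,a-v\rangle_w=0. \tag{13}$$

Since $w_i\ge\xi_k\ge\xi_{k+1}$, Lemma 2 and (6) give $2F_k=\|a\|_w^2+\sum_iw_i$ and $2F_{k+1}\le\|a^+\|_w^2+\sum_iw_i$. Hence

$$2(F_k-F_{k+1})\ \ge\ \|a\|_w^2-\|a^+\|_w^2\ =\ \|a-a^+\|_w^2\ \ge\ 0. \tag{14}$$

Next, $F_k-\eta_k/2\le\|a\|_w^2$ by (9), and $\langle a,v\rangle_w\le\sum_i|v_i|=f_0(z)$ because $|a_i|\le w_i$. By (13) and the Cauchy–Schwarz inequality,

$$F_k-\frac{\eta_k}2-f_0(z)\ \le\ \langle a,a-v\rangle_w\ =\ \langle a-a^+,a-v\rangle_w\ \le\ \|a-a^+\|_w\,\|a-v\|_w. \tag{15}$$

Bound the first factor by (14). For the second, use

$$\|a-v\|_w^2\le\frac1{\xi_k}\Big(\sum_{i=0}^p|a_i-v_i|\Big)^2=\frac{p+1}{\eta_k}\,d(\beta^k,z)^2.\qquad\square$$

## Appendix B. Proofs for Section 5

The following lemma is the only place where the NSP is used.

**Lemma 6** *Let $X$ have the NSP of order $s$ with constants $\rho,\tau$, and let $\lambda\tau\le\rho$. For all $z,b\in\mathbb R^p$ and $|S|\le s$,*

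$$d(z,b)\le(1+\rho)\big(T_S(z)+T_S(b)\big), \tag{16}$$

$$(1-\rho)\,T_S(z)\le(1+\rho)\,T_S(b)+f_0(z)-f_0(b). \tag{17}$$

**Proof.** Split $d(z,b)=H+R$, where $H=\lambda\|(z-b)_S\|_1$ and $R=\|X(z-b)\|_2+\lambda\|(z-b)_{S^c}\|_1$. The NSP gives $H\le\rho R$, and the triangle inequality gives $R\le T_S(z)+T_S(b)$. This proves (16). Since $f_0(z)=T_S(z)+\lambda\|z_S\|_1$, and likewise for $b$,

$$f_0(z)-f_0(b)\ \ge\ T_S(z)-T_S(b)-H\ \ge\ T_S(z)-T_S(b)-\rho\big(T_S(z)+T_S(b)\big),$$

which is (17). □

We now prove the main theorem for general constants.

**Theorem 7** *Let $y=X\beta_*+e$, where $X$ has the NSP of order $s$ with $0<\rho<\frac14$ and $\tau>0$. Let $0<\lambda\le\rho/\tau$ and put $K=\frac{(1+\rho)(3+2\rho)}{1-\rho}$. Every iterate of Algorithm 1 has the following two properties.*

1. *If $G_k>\frac34\eta_k$, then $\delta_k>0$ and*
$$G_{k+1}\le\Big[1-\frac1{24K^2(p+1)}\Big]G_k.$$
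2. *If $G_k\le\frac34\eta_k$, then*
$$\|\beta^k-\beta_*\|_1\le\frac{5(1+\rho)}{1-4\rho}\big(\sigma_s(\beta_*)_{\ell_1}+\lambda^{-1}\|e\|_2\big).$$

**Proof.**

**Part I: Large gap.** By (8), there are $m\le k$ and $|S|\le s$ with $T_S(\beta^m)=\eta_k$. Then $\eta_m=\eta_k$, because $\eta_k\le\eta_m\le T_S(\beta^m)$. By (10) and the monotonicity in Lemma 3,

$$f_0(\hat\beta)\le f_0(\beta^k)\le F_k\le F_m\le f_0(\beta^m)+\eta_k/2.$$

So (17) with $b=\beta^m$ bounds both $T_S(\beta^k)$ and $T_S(\hat\beta)$ by $\frac{3/2+\rho}{1-\rho}\eta_k$. Now (16) gives

$$d(\beta^k,\hat\beta)\le K\eta_k. \tag{18}$$

This holds at every iterate. In particular, $\eta_k=0$ implies $\beta^k=\hat\beta$ and $G_k=0$.

Suppose that $G_k>\frac34\eta_k$, so that $\eta_k>0$. Then $G_k-\eta_k/2$ exceeds both $G_k/3$ and $\eta_k/4$. Squaring (11) with $z=\hat\beta$ and using (18), we get

$$\frac{G_k\eta_k}{12}\ \le\ \Big(G_k-\frac{\eta_k}2\Big)^2\ \le\ 2K^2(p+1)\,\eta_k\,(G_k-G_{k+1}).$$

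Dividing by $2K^2(p+1)\eta_k$ proves the first assertion.

**Part II: Small gap.** This time choose $|S|\le s$ with $T_S(\beta_*)=E:=\|e\|_2+\lambda\sigma_s(\beta_*)_{\ell_1}$. If $G_k\le\frac34\eta_k$, then (10), the minimality of $\hat\beta$ and (8) give

$$f_0(\beta^k)-f_0(\beta_*)\le G_k\le\tfrac34\eta_k\le\tfrac34T_S(\beta^k).$$

Hence (17) with $z=\beta^k$ and $b=\beta_*$ yields $(\frac14-\rho)T_S(\beta^k)\le(1+\rho)E$. By (16),

$$\lambda\|\beta^k-\beta_*\|_1\le d(\beta^k,\beta_*)\le(1+\rho)\Big(\frac{1+\rho}{1/4-\rho}+1\Big)E=\frac{5(1+\rho)}{1-4\rho}\,E.\qquad\square$$

**Proof of Theorem 5.** Inequality (12) remains true when its constants are increased. We may thus apply Theorem 7 with $\rho=\frac16$ and $\tau=\frac76$, for which $\rho/\tau=\frac17$. Then $K=\frac{14}3$, $24K^2=\frac{1568}3<523$, and $\frac{5(1+\rho)}{1-4\rho}=17.5$. □

**Remark 8** Theorem 7 implies Theorem 27 of MMKJ over its whole range of parameters. The hypotheses are the same, and their two constants are the right-hand sides of

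$$24K^2\le\frac{96(1+\rho)^2(2+\rho)^2}{(1-\rho)^4},\qquad \frac{5(1+\rho)}{1-4\rho}=\frac{2(1+\rho)}{1-\rho}\Big[1+\frac{3(1+\rho)}{2-8\rho}\Big].$$

The inequality follows from $3+2\rho\le2(2+\rho)$ and $1-\rho\le1$.

## Appendix C. Discussion of the statement

The remarks below are not used in the proof.

**Remark 9** (The gap condition is needed.) Let $p=s=1$, $X=(1,0)^T$, $y=(0,1)^T$, $\lambda=\frac17$ and $\beta^0=0$. The NSP holds with $\rho=\frac16$ and $\tau=1$. For every $k$ we have $\beta^k=0=\hat\beta$, $\eta_k=1$ and $G_k=\frac14$. So the gap need not contract once it is below $\frac34\eta_k$.

**Remark 10** (The order $1/p$ is sharp.) Kümmerle et al. (2021) observed dimension dependence numerically for basis pursuit. For (2) it can be seen directly. Let $X=I_p$, $s=1$, $\lambda=\frac17$, $y=(1,0,\dots,0)^T$ and $\beta^0=0$. Again the NSP holds with $\rho=\frac16$ and $\tau=1$. One computes

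$$\eta_0=1,\qquad F_0=1+\frac p{2(p+1)},\qquad \beta^1=ty\ \text{ with }\ t=\frac{49}{p+50},\qquad \eta_1=1-t.$$

Since $f_0(\hat\beta)\le f_0(y)=\frac17$, we have $G_0\ge\frac67F_0>\frac34\eta_0$. Since $j_\xi\ge\xi/2$, we have $F_1\ge(1-t)+p\xi_1/2=(1-t)F_0$. Therefore

$$G_0-G_1\le tF_0\le\frac{58}{p+1}\,G_0.$$

**Remark 11** (Other smoothing factors.) As in Remark 28 of MMKJ, one may multiply the fraction in (4) by a constant $c>0$. This multiplies the minimum in (8) by $c$. In Part I we then have $T_S(\beta^m)=\eta_k/c$, and in Part II we have $\eta_k\le c\,T_S(\beta^k)$. With these two changes, the proof gives Theorem 7 for all $\rho<1-\frac{3c}4$, with $K$ and the error constant replaced by

$$\frac{(1+\rho)(2+2\rho+c)}{c(1-\rho)}\qquad\text{and}\qquad\frac{(1+\rho)(8-3c)}{4-4\rho-3c},$$

respectively. Every $\rho<1$ is covered by taking $c$ small enough.
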